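# Estimating the condition number of a polyhedral conic system: a fourth-root algorithm and matching conditional hardness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the alternative systems

$$Ax=0,\ x\ge 0\qquad\text{and}\qquad -A^{\mathrm T}y\ge 0,$$

where $A$ is a rational $m\times n$ matrix and $m<n$. We ask how accurately Renegar's condition number $\mathcal C(A)$, taken in Euclidean norms, can be estimated.

We give a deterministic polynomial-time algorithm that approximates $\mathcal C(A)$ within a factor $O((m\log n)^{1/4})$. The exponent $1/4$ is optimal unless NP has quasi-polynomial-time algorithms. Under that assumption, for each fixed $\varepsilon\in(0,1/8)$, no polynomial-time algorithm distinguishes $\mathcal C(A)\le n^{\varepsilon}$ from $\mathcal C(A)\ge n^{1/4-\varepsilon}$. The same exponent, under the same assumption, is optimal for the Euclidean diameter of a polytope given by linear inequalities.

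## 1 Introduction

We study the conditioning of the pair

$$Ax=0,\quad x\ge 0 \tag{1}$$

and

$$-A^{\mathrm T}y\ge 0, \tag{2}$$

where $A\in\mathbb Q^{m\times n}$ and $m<n$.

Vera, Rivera and Peña [19] showed that a strict solution of one of these systems can be found in $O(\sqrt n\log(n\,\mathcal C(A)))$ interior-point iterations. Their theorem covers all self-scaled cones. It is part of a program that gives $\mathcal C(A)$ the role played by the classical condition number in the solution of linear equations.

For linear equations, the condition number can itself be computed to any fixed accuracy in polynomial time. We determine how much of this survives for (1), (2). Theorem 3.1 estimates $\mathcal C(A)$ within a factor $O((m\log n)^{1/4})$. Theorem 3.2 rules out a factor $n^{1/4-\varepsilon}$, and hence $m^{1/4-\varepsilon}$, assuming

$$\mathrm{NP}\not\subseteq \mathrm{QP}:=\bigcup_{k}\mathrm{DTIME}\big(2^{(\log N)^k}\big). \tag{3}$$

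The hard instances are easy to *solve*: the method of [19] needs only $O(\sqrt n\log n)$ iterations on each of them.

Freund and Vera [9] showed that the difficulty of computing the distance to ill-posedness depends on the norms. Passing to a tractable norm loses a factor $\sqrt m$ in the Euclidean distance for (1). The underlying task is to maximize the Euclidean norm over a convex body. Brieden et al. [8] approximate this maximum within $O(\sqrt{m/\log m})$, and they prove that this is optimal for bodies given by an oracle. To our knowledge, no smaller exponent was known for explicitly given polytopes. For centrally symmetric polytopes, Nemirovski, Roos and Terlaky [12] obtain a factor $O(\sqrt{\log n})$.

On the negative side, exact norm maximization is NP-hard [6], and Brieden [7] gave evidence against constant-factor approximation. Related inapproximability results concern general quadratic programs [4] and the $L_1\to L_2$ distortion of subspaces [5]. We know of no earlier hardness result by a fixed power of the dimension, either for $\mathcal C(A)$ or for the Euclidean diameter of a polytope. Corollary 3.3 settles the exponent for the diameter, assuming (3).

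The algorithm combines a minimax argument with Gaussian rounding in the spirit of [12]. The lower bound has two main steps. First, the analysis of the Nisan–Wigderson generator [13], in Trevisan's form [18], turns out to be local enough to apply to Sherali–Adams pseudo-distributions [15]. Second, a recursive construction makes the large cost of these pseudo-distributions negligible relative to the gap. The use of dispersers to amplify gaps is due to Zuckerman [20]. Our recursion resembles the conditioning in [11] and the self-composition in [2].

Section 2 recasts the problem geometrically. Section 3 contains the main theorems, the algorithm and the hard instances. The technical propositions are proved in Sections 4 and 5.

We first fix the definitions. Vector norms are Euclidean and matrix norms are operator norms, unless marked otherwise. Let $\mathcal P$ be the set of matrices for which (2) has only the zero solution, and let $\mathcal D$ be the set for which (1) has only the zero solution. These sets are disjoint, and a matrix in neither is *ill-posed*. Let $\rho_P(A)$ and $\rho_D(A)$ be the distances from $A$ to the complements of $\mathcal P$ and $\mathcal D$. Then

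$$\mathcal C(A):=\frac{\|A\|}{\max\{\rho_P(A),\rho_D(A)\}}.$$

**Proposition 1.1 (Renegar [14]; see [19, Prop. 1.1])** *The numbers $\rho_P(A)$ and $\rho_D(A)$ are the radii of the largest balls centered at the origin and contained, respectively, in*

$$\{Ax: x\ge0,\ \|x\|\le 1\}\qquad\text{and}\qquad \{A^{\mathrm T}y:\|y\|\le1\}+\mathbb R^n_+ .$$

## 2 Reformulation

Write $u_-:=\max\{-u,0\}$ componentwise, and $\operatorname{rad}(K):=\sup_{y\in K}\|y\|$. Each radius in Proposition 1.1 is the minimum of a support function over the unit sphere. Computing these support functions gives

$$\frac1{\rho_P(A)}=\operatorname{rad}(K_P),\qquad K_P:=\{y:\|(A^{\mathrm T}y)_-\|\le 1\}, \tag{4}$$

$$\frac1{\rho_D(A)}=\operatorname{rad}(K_D),\qquad K_D:=\{x\ge 0:\|Ax\|\le 1\}. \tag{5}$$

We treat $K_P$ and polytopes together.

**Definition 2.1** An *admissible body* is a bounded set

$$K=\{y\in\mathbb R^m:\|(Gy+b)_-\|\le\theta\},\qquad G\in\mathbb Q^{n\times m},\ b\in\mathbb Q^n,$$

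where either $\theta=1$ and $b=0$, or $\theta=0$ and $b>0$. Its *lift* is the compact convex set

$$\hat K:=\{(y,s): s\ge0,\ \|Gy+b-s\|\le\theta\}.$$

The lift projects onto $K$ and contains $(0,b)$. Since $K$ is bounded, $G$ has full column rank. For a left inverse $F$ of $G$, with columns $f_1,\dots,f_n$, put

$$U(F):=\max_{(y,s)\in\hat K}\sum_{i=1}^n s_i\|f_i\|,\qquad 
\ell(F):=\max_{i:\,f_i\ne0}\ \max_{y\in K}\frac{|f_i^{\mathrm T}y|}{\|f_i\|}.$$

Both quantities are obtained by maximizing linear functions over convex sets. Clearly $\ell(F)\le\operatorname{rad}(K)$. Together they also bound the radius from above.

**Proposition 2.2** *If $K$ is admissible and $FG=I$, then*

$$\operatorname{rad}(K)\le \sqrt{2\,\ell(F)\,U(F)}+\theta\|F\|.$$

**Proof.** See Section 4.1. □

To choose $F$, let $\beta:=\big\lceil (m\lceil\log_2 n\rceil)^{1/4}\big\rceil$ and consider the convex function

$$\Phi(F):=\beta^{-2}U(F)+\beta^{-1}\theta\|F\|.$$

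**Proposition 2.3** *There is an absolute constant $c$ such that, for every admissible body, some left inverse $F$ of $G$ satisfies $\Phi(F)\le c\operatorname{rad}(K)$.*

**Proof.** See Section 4.2. □

The set $K_D$ is simpler. It is enough to maximize each coordinate, as is done in sparse recovery [17], and the sum of the coordinates.

**Proposition 2.4** *Let $A\in\mathcal D$, $R_1:=\max_{x\in K_D}\sum_i x_i$ and $R_\infty:=\max_i\max_{x\in K_D}x_i$. Then*

$$\operatorname{rad}(K_D)\le\sqrt{R_1R_\infty}\le m^{1/4}\operatorname{rad}(K_D).$$

**Proof.** See Section 4.3. □

## 3 Estimating the condition number

The following two theorems are the main results.

**Theorem 3.1** *There is a deterministic polynomial-time algorithm that, given $A\in\mathbb Q^{m\times n}$ with $m<n$, either correctly reports that $A$ is ill-posed or returns a number $\hat{\mathcal C}$ with*

$$\mathcal C(A)\le\hat{\mathcal C}\le O\big((m\log n)^{1/4}\big)\,\mathcal C(A).$$

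**Theorem 3.2** *Assume* (3) *and fix $\varepsilon\in(0,1/8)$. No deterministic quasi-polynomial-time algorithm distinguishes, among rational $m\times n$ matrices with $m<n$, between*

$$\mathcal C(A)\le n^{\varepsilon}\qquad\text{and}\qquad n^{1/4-\varepsilon}\le\mathcal C(A)\le n^{1/4+\varepsilon}.$$

*This holds under the promise $A\in\mathcal P$, and also under the promise $A\in\mathcal D$.*

**Corollary 3.3** *The Euclidean diameter of a nonempty polytope in $\mathbb R^m$ given by $n$ rational inequalities can be approximated in deterministic polynomial time within a factor $O((m\log n)^{1/4})$. Assuming* (3)*, no such algorithm achieves a factor $m^{1/4-\varepsilon}$ for any fixed $\varepsilon>0$.*

Section 3.1 proves the upper bounds. Sections 3.2 and 3.3 prove the lower bounds.

### 3.1 The algorithm

**Algorithm** $\mathtt{CN}(A)$

(i) Decide by linear programming whether $A\in\mathcal P$ and whether $A\in\mathcal D$. If neither holds, report that $A$ is ill-posed.

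(ii) If $A\in\mathcal D$, return $\|A\|\sqrt{R_1R_\infty}$.

(iii) If $A\in\mathcal P$, set $G=A^{\mathrm T}$, $b=0$, $\theta=1$, and approximately minimize $\Phi(F)$ subject to $FG=I$.

(iv) Return $\|A\|\big(\sqrt{2\ell(F)U(F)}+\|F\|\big)$.

**Proof of Theorem 3.1.** Step (ii) is correct by (5) and Proposition 2.4.

Now let $K$ be any admissible body and put $R=\operatorname{rad}(K)$. If $\Phi$ is minimized with additive error at most $R$, Proposition 2.3 gives $\Phi(F)\le(c+1)R$. Proposition 2.2 and $\ell(F)\le R$ then give

$$R\le\sqrt{2\ell(F)U(F)}+\theta\|F\|\le\big(\sqrt{2(c+1)}+c+1\big)\beta R. \tag{6}$$

By (4), step (iv) is correct.

It remains to bound the running time. The body $K$ lies in the polyhedron $\{y:Gy+b\ge-\theta\mathbf 1\}$, which has the same recession cone and is therefore bounded. Hence $K$ lies between balls of radii $2^{-L}$ and $2^{L}$ centered at the origin, with $L$ polynomial in the input size. The sets $K_D$ and, for $\theta=1$, $\hat K$ have inner and outer balls of the same order. For $\theta=0$, optimization over $\hat K$ is a linear program.

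The ellipsoid method [10, Ch. 4] therefore evaluates $R_1,R_\infty,U(F)$ and $\ell(F)$ to any polynomial number of bits in polynomial time. The matrix in Proposition 2.3 has norm at most $2^{\mathrm{poly}(L)}$. This is immediate if $\theta=1$, and follows from $\sum_i b_i\|f_i\|\le U(F)$ if $\theta=0$. So the same method minimizes $\Phi$ with additive error $2^{-L}\le R$. Rounding the final quantities upward changes only the constant in (6). □

For the first half of Corollary 3.3, dispose of the case of a single point and translate a relative interior point to the origin. Parametrize the affine hull by a rational orthogonal basis with lengths in $[1,2]$, and discard the inequalities that are tight everywhere. The result is an admissible body with $\theta=0$. Its radius is within a constant factor of the original diameter, so (6) applies.

### 3.2 Pseudo-distributions and hashing

By the PCP theorem [3], there is a constant $\gamma\in(0,1)$ for which it is NP-hard to distinguish satisfiable 3-CNF formulas from *far* ones, in which every assignment violates at least a fraction $\gamma$ of the clauses. After repeating clauses and halving $\gamma$, we may assume that there are $2^{M-2}$ clauses. We also assume that each variable occurs in a clause. Asymptotic notation below refers to $M\to\infty$.

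Let $w\in\{0,1\}^N$ denote an assignment, and let $V(w)$ be the number of clauses it violates.

**Definition 3.4** A *pseudo-distribution of level $r\ge 3$* is a linear functional $\mu$ on the functions $\{0,1\}^N\to\mathbb R$ of degree at most $r$, such that $\mu(g)\ge0$ whenever $g\ge0$ depends on at most $r$ variables. Its *mass* is $\mu(1)$ and its *defect* is $\mu(V)$.

The mass is not required to equal one. We write $[\,\cdot\,]$ for the indicator of a condition.

**Proposition 3.5** *Let $M$ be sufficiently large and put $q:=2^{M^5}$. In time $2^{M^{O(1)}}$ one can construct a level $r=M^{O(1)}$ and functions*

$$h_\xi:\{0,1\}^N\to\{1,\dots,q\},\qquad \xi=1,\dots,q,$$

*each depending on at most $r$ variables, with the following property. If the formula is far, then every pseudo-distribution $\mu$ of level $r$ satisfies*

$$\Big(\sum_{\xi,\sigma=1}^q\mu([h_\xi=\sigma])^2\Big)^{1/2}\le\Gamma\,\big(\mu(1)+q\,\mu(V)\big) \tag{7}$$

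*with $\Gamma=q^{1/M}$.*

**Proof.** See Section 5. □

For every formula, (7) holds with $\Gamma=\sqrt q$. Indeed, for each $\xi$ the numbers $\mu([h_\xi=\sigma])$ are nonnegative and sum to $\mu(1)$. Evaluation at a satisfying assignment attains this bound.

Thus $q^2$ coordinates exhibit a gap of almost $\sqrt q$. This is the source of the exponent $1/4$. Describing $\mu$ takes far more than $q^2$ coordinates, however, and the next construction absorbs that overhead.

### 3.3 The hard instances

Choose $S=2^{M^{O(1)}}$ larger than $q^2$, than $2^r$, than the number of clauses, and than two plus the number of partial assignments to at most $r$ variables. Put $t:=\lceil\log_2S\rceil$.

Take the complete tree of depth $t$ in which each internal node has $q^2$ children, labeled by the pairs $(\xi,\sigma)$. Attach to each node $H$ an unknown linear functional $\mu_H$, represented by its values on the multilinear monomials of degree at most $r$. Let $y$ collect all these values. Node $H$ has the following inequalities:

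(a) $\mu_H([w\text{ extends }a])\ge0$ for every partial assignment $a$ to at most $r$ variables, including the empty one;

(b) $-\mu_H(V)\ge0$;

(c) $\mu_{H^-}([h_\xi=\sigma])-\mu_H(1)\ge0$ if $H$ is the child of $H^-$ labeled $(\xi,\sigma)$, and $-\mu_H(1)\ge0$ if $H$ is the root.

Write this system as $Gy\ge0$, with $G\in\mathbb Z^{n\times m}$. Then

$$q^{2t}\le m<n\le 2Sq^{2t}=2^{M^{O(1)}}.$$

Since $S\le2^t$ and $q=2^{M^5}$, we have

$$2^{O(t)}=n^{o(1)},\qquad q^{t/M}=n^{o(1)},\qquad q^{t/2}=n^{1/4-o(1)}. \tag{8}$$

The entries of $G$ are at most $S$ in absolute value, and each row and column has at most $2S$ nonzero entries. Hence $1\le\|G\|\le 2S^2=n^{o(1)}$.

**Lemma 3.6** *Suppose that* (7) *holds for all pseudo-distributions of level $r$, with some $\Gamma\ge1$. Then $\|(Gy)_-\|\le1$ implies $\|y\|\le2^{O(t)}\Gamma^t$.*

**Proof.** Let $\eta_H\ge0$ be the largest violation among the inequalities of node $H$. Then $\sum_H\eta_H^2\le1$. Put

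$$\tilde\mu_H:=\mu_H+2^r\eta_H\,\mathrm{unif},$$

where $\mathrm{unif}$ is expectation under the uniform distribution. By (a), $\tilde\mu_H$ is a pseudo-distribution. By (b), its defect is at most $2S^2\eta_H$.

Let $p_H$ be its mass. By (c), the root has mass at most $2S$, and every other node satisfies

$$0\le p_H\le\tilde\mu_{H^-}([h_\xi=\sigma])+2S\eta_H .$$

Let $\pi_j$ be the Euclidean norm of the vector of masses at depth $j$. Apply (7) at each node of that depth and use the triangle inequality. This gives

$$\pi_{j+1}\le\Gamma(\pi_j+2qS^2)+2S\le\Gamma(\pi_j+4S^3).$$

By induction, $\pi_j\le4S^3(j+1)\Gamma^j$.

The value of $\tilde\mu_H$ on a monomial lies in $[0,p_H]$. So each of the at most $S$ unknowns of node $H$ has absolute value at most $p_H+S\eta_H$. Consequently

$$\|y\|\le\sqrt S\Big(\sum_{j=0}^t\pi_j+S\Big)\le2^{O(t)}\Gamma^t. \qquad\square$$

**Proof of Theorem 3.2.** Take $A=G^{\mathrm T}$. Lemma 3.6 with $\Gamma=\sqrt q$, together with (4) and (8), shows that $A\in\mathcal P$ and $\mathcal C(A)\le n^{1/4+o(1)}$ for every formula. If the formula is far, we may take $\Gamma=q^{1/M}$, and then $\mathcal C(A)\le n^{o(1)}$.

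Suppose instead that $w^*$ satisfies the formula. Call a node *correct* if every label $(\xi,\sigma)$ on its path from the root has $h_\xi(w^*)=\sigma$. Let $\mu_H$ be evaluation at $w^*$ at correct nodes and zero elsewhere, and call the resulting vector $y^*$. The only violated inequality is (c) at the root, so $\|(Gy^*)_-\|=1$. There are $q^t$ correct leaves, each of mass one. Therefore

$$\mathcal C(A)\ge\|y^*\|\ge q^{t/2}=n^{1/4-o(1)}.$$

We next transfer the gap to $\mathcal D$. Delete the root's row (c) from $G$ to obtain $G'$, and let $\Pi$ be the orthogonal projector onto the range of $G'$. For $x\in\mathbb R^{n-1}$, let $x_0$ be the coordinate of the row $\mu_{\mathrm{root}}(1)\ge0$. Define

$$A_0x:=\big(x_0,\ (I-\Pi)x\big),\qquad\text{so that}\quad 1\le\|A_0\|\le\sqrt2 .$$

Suppose $x\ge0$ and $\|A_0x\|\le1$, and write $\Pi x=G'y$. Then $\|(G'y)_-\|\le1$ and $\mu_{\mathrm{root}}(1)\le2$. Hence $\|(Gy)_-\|\le3$, and (4) gives

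$$\|x\|\le1+\|G\|\,\|y\|\le1+3\,\mathcal C(G^{\mathrm T}).$$

By (5), $A_0\in\mathcal D$, and it inherits both upper bounds on the condition number. If the formula is satisfiable, then $x=G'y^*$ is nonnegative, $\|A_0x\|=1$, and $\|x\|\ge q^{t/2}$. So $A_0$ inherits the lower bound as well.

To have more columns than rows, use $[A_0\ A_0]$. Its norm is $\sqrt2\|A_0\|$. Its distance $\rho_D$ equals that of $A_0$, because $\|x+x'\|\ge\|(x,x')\|$ for $x,x'\ge0$, with equality when $x'=0$.

All these matrices can be constructed in time $2^{M^{O(1)}}$, which is quasi-polynomial in the size of the formula. An algorithm as in the theorem would therefore contradict (3). □

For the second half of Corollary 3.3, use the polytope $\{y:G'y\ge0,\ \mu_{\mathrm{root}}(1)\le1\}$. It contains the origin and lies in $K_P$. Its diameter is at most $n^{o(1)}$ for far formulas. For satisfiable formulas it contains $y^*$, so its diameter is at least $n^{1/4-o(1)}$.

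### 3.4 Other cones

The lower bound for $\mathcal P$ carries over to the semidefinite cone with the Frobenius norm. Indeed, the map $X\mapsto A\operatorname{diag}(X)$ has the same norm and the same $\rho_P$ as $A$. Thus, assuming (3), a factor $m^{1/4-\varepsilon}$ is impossible there too.

The upper bound is proved here only for the nonnegative orthant. We leave open the optimal exponent for general self-scaled cones, and whether (3) can be weakened to $\mathrm P\ne\mathrm{NP}$.

## 4 Proof of Propositions 2.2, 2.3 and 2.4

### 4.1 Proof of Proposition 2.2

Choose $(y,s)\in\hat K$ with $\|y\|=R:=\operatorname{rad}(K)$, and put $v:=Gy+b-s$. Then $y=F(s-b)+Fv$ and $\|v\|\le\theta$. Taking the inner product with $y$ gives

$$R^2\le\ell(F)\sum_i(s_i+b_i)\|f_i\|+\theta\|F\|R\le2\ell(F)U(F)+\theta\|F\|R,$$

where the last step uses $(0,b)\in\hat K$. Solving this quadratic inequality proves the claim. □

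### 4.2 Proof of Proposition 2.3

For $s\ge0$ define the seminorm

$$N_s(F):=\beta^{-2}\sum_is_i\|f_i\|+\beta^{-1}\theta\|F\|.$$

It is convex in $F$ and affine in $s$, and $\hat K$ is compact. By the minimax theorem [16],

$$\inf_{FG=I}\Phi(F)=\max_{(y,s)\in\hat K}\ \inf_{FG=I}N_s(F).$$

Fix $(y,s)\in\hat K$. It suffices to bound the inner infimum by $O(R)$, where $R=\operatorname{rad}(K)>0$.

By the Hahn–Banach theorem, this infimum is the value on $\{F:FG=I\}$ of a linear functional that is dominated by $N_s$ and vanishes on $\{F:FG=0\}$. Such a functional has the form $F\mapsto\operatorname{tr}(FGT)$ with $T\in\mathbb R^{m\times m}$. So the infimum equals $\operatorname{tr}T$.

A functional dominated by a sum of seminorms is a sum of functionals dominated by the individual seminorms. Hence

$$GT=\beta^{-1}\theta X+\beta^{-2}\operatorname{Diag}(s)\,Y, \tag{9}$$

where the singular values of $X$ sum to at most one and each row of $Y$ has norm at most one.

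We claim that every $g\in\mathbb R^m$ satisfies

$$\|Tg\|\le2R\big(\beta^{-1}\|Xg\|+\beta^{-2}\|Yg\|_\infty\big). \tag{10}$$

By homogeneity, it is enough to prove $\|Tg\|\le2R$ when the expression in parentheses is at most one. With $v=Gy+b-s$, equation (9) gives

$$G\,\frac{y\pm Tg}2+b=\frac{b+s\pm\beta^{-2}\operatorname{Diag}(s)Yg}{2}+\frac{v\pm\beta^{-1}\theta Xg}{2}.$$

The first term on the right is nonnegative, and the second has norm at most $\theta$. So both points $(y\pm Tg)/2$ lie in $K$. Their difference is $Tg$, which proves (10).

Let $\Pi$ be an orthogonal projector of rank $k$, and let $g$ be a standard Gaussian vector in its range. Each entry of $Yg$ is a centered Gaussian of variance at most one, so $\mathbb E\|Yg\|_\infty^2=O(\log n)$. Taking $L^2$ norms in (10) yields

$$|\operatorname{tr}(T\Pi)|\le\sqrt k\,\|T\Pi\|_F\le O(R)\Big(\beta^{-1}\sqrt k\,\|X\Pi\|_F+\beta^{-2}\sqrt{m\log n}\Big). \tag{11}$$

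Let $\Pi_1$ project onto the first $\lceil\sqrt m\,\rceil$ right singular vectors of $X$, and put $\Pi_2=I-\Pi_1$. Then $\|X\Pi_1\|_F\le1$. The remaining singular values are at most $m^{-1/2}$ and sum to at most one, so $\|X\Pi_2\|_F\le m^{-1/4}$.

For both projectors, therefore, $\sqrt k\,\|X\Pi\|_F=O(m^{1/4})$. By the choice of $\beta$, (11) gives

$$\operatorname{tr}T=\operatorname{tr}(T\Pi_1)+\operatorname{tr}(T\Pi_2)=O(R).\qquad\square$$

### 4.3 Proof of Proposition 2.4

The first inequality follows from $\|x\|^2\le\|x\|_1\|x\|_\infty$.

Let $\bar x$ attain $R_1$. The polytope $\{x\ge0:Ax=A\bar x\}$ lies in $K_D$, so $R_1$ is also attained at one of its vertices. A vertex has at most $m$ nonzero entries, and hence $R_1\le\sqrt m\operatorname{rad}(K_D)$. Since $R_\infty\le\operatorname{rad}(K_D)$, the second inequality follows. □

## 5 Proof of Proposition 3.5

Give each clause four slots, and fill them with its variables so that each variable appears at least once. Index the $2^M$ slots by $z\in\{\pm1\}^M$, and let $v(z)$ be the variable in slot $z$. For two assignments $w,w'$ put

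$$Z(z):=[w_{v(z)}=w'_{v(z)}],\qquad \bar Z:=2^{-M}\sum_zZ(z).$$

The constructions below apply to any formula. In the estimates, the formula is far and $\mu$ is a pseudo-distribution of level $r$, with mass $p$ and defect $d$. Write $\tilde{\mathbb E}:=\mu\otimes\mu$, so that $\tilde{\mathbb E}1=p^2$.

A function of $(w,w')$ is *$k$-local* if it depends only on the restrictions of $w$ and $w'$ to one set of at most $k$ variables. A nonnegative $r$-local function is a nonnegative combination of products of indicators of partial assignments. So $\tilde{\mathbb E}$ is nonnegative on it. We will apply $\tilde{\mathbb E}$ only to identities and to $r$-local inequalities.

### 5.1 Disagreement survives conditioning

**Lemma 5.1** *If $g$ is $(r-3)$-local and $0\le g\le1$, then*

$$\tilde{\mathbb E}\big(g\,(1-\bar Z)\big)\ge\tfrac14\big(\gamma\,\tilde{\mathbb E}g-pd\big).$$

**Proof.** Write $g=\sum_{a,a'}g(a,a')\,1_a(w)1_{a'}(w')$, where $a,a'$ range over assignments to the variables on which $g$ depends. Terms with $\mu(1_a)\mu(1_{a'})=0$ contribute nothing.

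For any other term, define $\nu(\cdot):=\mu(1_a\,\cdot)/\mu(1_a)$, and define $\nu'$ likewise from $a'$. On any three variables these are expectations under probability distributions. Put $\phi_i:=\min\{\nu(w_i),1-\nu(w_i)\}$. Then

$$(\nu\otimes\nu')([w_i\ne w_i'])\ge\phi_i .$$

Round each $\nu(w_i)$ to a nearest integer. If the resulting assignment violates a clause, the union bound shows that this clause is violated under $\nu$ with probability at least $1-\sum\phi_i$, where the sum is over its variables. This happens for at least a fraction $\gamma$ of the clauses. Averaging over all clauses gives

$$\nu(V)+4\,(\nu\otimes\nu')(1-\bar Z)\ge\gamma .$$

Multiply by $g(a,a')\mu(1_a)\mu(1_{a'})$ and sum. Since $g\le1$, the terms containing $V$ sum to at most $pd$. □

### 5.2 A disperser with a local analysis

We use Trevisan's construction [18]. Put $\tau:=\gamma/(8M)$ and identify $\{1,\dots,q\}$ with $\{0,1\}^{M^5}$.

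*The code.* Let $k$ be the least integer with $M^5/2^k\le\tau^2/2$, and put $\lambda:=2k$. Then $M\le2^\lambda=O(M^{14})$. Regard $\xi$ as a polynomial $P_\xi$ of degree less than $M^5$ with binary coefficients. As in [1], define

$$\chi_\xi(\alpha,\alpha'):=(-1)^{P_\xi(\alpha)\cdot\alpha'},\qquad(\alpha,\alpha')\in GF(2^k)^2\cong\{0,1\}^\lambda,$$

where the dot is the binary inner product.

Use the normalized inner product on functions on $\{0,1\}^\lambda$. For $\xi\ne\xi'$, the number $\langle\chi_\xi,\chi_{\xi'}\rangle$ is the fraction of field elements that are roots of $P_\xi-P_{\xi'}$. It is therefore at most $\tau^2/2$.

If $|\varphi|\le1$ and $J$ indices satisfy $\langle\chi_\xi,\varphi\rangle>\tau$, then Cauchy–Schwarz gives $J^2\tau^2\le J+J^2\tau^2/2$. Thus

$$\#\{\xi:\langle\chi_\xi,\varphi\rangle>\tau\}\le2/\tau^2. \tag{12}$$

*The design.* Let $Q:=4^7$. At most a fraction $2^\lambda Q^{-\lambda/7}=2^{-\lambda}$ of the words in $\{1,\dots,Q\}^\lambda$ agree with a given word in $\lambda/7$ or more places. We can therefore choose greedily $M$ words with pairwise fewer than $\lambda/7$ agreements. Their graphs are sets $I_1,\dots,I_M$ of size $\lambda$ in a universe of size $Q\lambda$, with $|I_i\cap I_j|<\lambda/7$ for $i\ne j$.

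*The generator.* There are $B:=2^{Q\lambda}=M^{O(1)}$ seeds $e\in\{0,1\}^{Q\lambda}$. Define

$$z(\xi,e):=\big(\chi_\xi(e|_{I_1}),\dots,\chi_\xi(e|_{I_M})\big),\qquad Z_\xi:=\prod_eZ(z(\xi,e)).$$

We now fix the level $r:=MB+2^{\lambda+1}+3=M^{O(1)}$.

**Lemma 5.2** $\ \sum_\xi\tilde{\mathbb E}Z_\xi\le2^{O(M^3)}\,(p^2+q\,pd)$.

**Proof.** An *advice* $a$ consists of:

- an index $j\le M$;
- a suffix $\zeta\in\{\pm1\}^{M-j}$;
- for each $i<j$, a function $\psi_i:\{0,1\}^{I_j}\to\{\pm1\}$ depending only on the bits in $I_i\cap I_j$.

Each $\psi_i$ has a table of at most $2^{\lambda/7}=O(M^2)$ bits. So there are $2^{O(M^3)}$ choices of advice. For $u\in\{0,1\}^{I_j}$ put

$$\varphi_a(u):=\tfrac12\Big(Z\big(\psi_1(u),\dots,\psi_{j-1}(u),1,\zeta\big)-Z\big(\psi_1(u),\dots,\psi_{j-1}(u),-1,\zeta\big)\Big).$$

The whole vector $\varphi_a$ is a $2^{\lambda+1}$-local function of $(w,w')$.

Fix $\xi$. Let $W_j$ be the average of $Z$ at a slot whose first $j$ signs are those of $z(\xi,e)$, with $e$ and the remaining signs uniform. Then $W_0=\bar Z$ and $Z_\xi W_M=Z_\xi$.

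In the difference $W_j-W_{j-1}$, fix the last $M-j$ signs and the bits of $e$ outside $I_j$. The first $j-1$ signs become functions $\psi_i$ of the allowed kind. Averaging over $u=e|_{I_j}$ then gives $\langle\chi_\xi,\varphi_a\rangle$ for the corresponding advice $a$. Summing over $j$ yields the identity

$$Z_\xi(1-\bar Z)=\sum_a\omega_\xi(a)\,Z_\xi\,\langle\chi_\xi,\varphi_a\rangle, \tag{13}$$

where the weights $\omega_\xi(a)\in[0,1]$ sum to $M$ and do not depend on $(w,w')$.

Put $J_{\xi,a}:=[\langle\chi_\xi,\varphi_a\rangle>\tau]$. For each $a$, the inequality

$$Z_\xi\langle\chi_\xi,\varphi_a\rangle\le\tau Z_\xi+J_{\xi,a}$$

holds pointwise and is $r$-local. Apply $\tilde{\mathbb E}$ to (13), and use Lemma 5.1 with $g=Z_\xi$. This gives

$$\tfrac14\big(\gamma\,\tilde{\mathbb E}Z_\xi-pd\big)\le M\tau\,\tilde{\mathbb E}Z_\xi+\sum_a\tilde{\mathbb E}J_{\xi,a}.$$

Since $M\tau=\gamma/8$,

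$$\tilde{\mathbb E}Z_\xi\le\frac{2pd}\gamma+\frac8\gamma\sum_a\tilde{\mathbb E}J_{\xi,a}. \tag{14}$$

For fixed $a$, the sum $\sum_\xi J_{\xi,a}$ is a function of $\varphi_a$ alone. It is therefore $r$-local, although it has $q$ terms. By (12), it is at most $2/\tau^2$ pointwise. Hence $\sum_\xi\tilde{\mathbb E}J_{\xi,a}\le2p^2/\tau^2$. Summing (14) over $\xi$ proves the lemma. □

### 5.3 The hash functions

The slots $z(\xi,e)$ contain $B$ bits, whereas a hash value may have only $M^5$ bits. We compress in $M$ stages. At each stage the earlier part of $\xi$ selects the slots, and the next part supplies an evaluation point.

Let $\mathbb F:=GF(2^{M^4})$ and identify $\{0,1\}^{M^5}$ with $\mathbb F^M$. For $\xi=(\xi_1,\dots,\xi_M)$ put $\xi^{<i}:=(\xi_1,\dots,\xi_{i-1},0,\dots,0)$. Number the seeds $e=0,\dots,B-1$, and define $h_\xi(w)\in\mathbb F^M$ by

$$h_\xi(w)_i:=\sum_{e=0}^{B-1}w_{v(z(\xi^{<i},e))}\ \xi_i^{\,e},\qquad i=1,\dots,M.$$

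Each $h_\xi$ depends on at most $MB\le r$ variables. The fields, the design and the tables of all these functions can be constructed by exhaustive search in time $2^{M^{O(1)}}$.

Let $E_i(\xi_1,\dots,\xi_i)$ indicate that $h_\xi(w)$ and $h_\xi(w')$ agree in their first $i$ components, and put $E_0=1$.

Fix $\xi_1,\dots,\xi_{i-1}$. If $Z_{\xi^{<i}}=0$, the difference of the $i$th components is a nonzero polynomial in $\xi_i$ of degree less than $B$. Thus, pointwise,

$$\sum_{\xi_i\in\mathbb F}E_i(\xi_1,\dots,\xi_i)\le B\,E_{i-1}(\xi_1,\dots,\xi_{i-1})+|\mathbb F|\,Z_{\xi^{<i}}. \tag{15}$$

The variables read in (15) do not depend on $\xi_i$, and there are at most $MB$ of them. So (15) is $r$-local.

Put $L_i:=\sum_{\xi_1,\dots,\xi_i}\tilde{\mathbb E}E_i$. Distinct prefixes give distinct strings $\xi^{<i}$, so (15) and Lemma 5.2 give

$$L_0=p^2,\qquad L_i\le B\,L_{i-1}+2^{M^4+O(M^3)}(p^2+q\,pd).$$

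Since $B^M=2^{O(M\log M)}$, for sufficiently large $M$ we obtain

$$L_M\le2^{2M^4}(p+qd)^2 .$$

Finally,

$$L_M=\sum_\xi\tilde{\mathbb E}\,[h_\xi(w)=h_\xi(w')]=\sum_{\xi,\sigma}\mu([h_\xi=\sigma])^2 .$$

This is (7) with $\Gamma=2^{M^4}=q^{1/M}$. □
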